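\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,times,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{Prediction by Random Overshooting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online combinatorial optimization over $n$ rounds, with actions in $\{0,1\}^d$ of weight $m$, when the forecaster should rarely change its action. We give efficient forecasters that have regret of the optimal order $m\sqrt n$ and switch only $\sqrt n$ times, both up to logarithmic factors. They cover shortest paths, all polynomial-size $(\min,+)$ dynamic programs, spanning trees and permutations, as well as online principal component analysis. In the first three cases the bounds hold with high probability. Perturbed leaders and exponential weights provably need about $\sqrt m$ times more switches, already for shortest paths. We also determine, up to a constant factor and for every switching budget, the minimax regret over arbitrary action sets. In the worst case, $\Theta(\sqrt{mn\log(ed/m)})$ switches are necessary and sufficient for optimal regret.
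\end{abstract}

\begin{IEEEkeywords}
Online combinatorial optimization, Switching costs, Minimax regret, Shortest paths
\end{IEEEkeywords}

\section{Preliminaries}

Online combinatorial optimization is the repeated game of Figure~\ref{fig:protocol}. The {\sl forecaster} knows a set of actions $\Sw\subset\{0,1\}^d$, each with exactly $m$ ones. Standard examples are the $m$-element subsets of a set, the spanning trees of a graph, the permutation matrices, and the paths between two vertices of a layered acyclic graph. The adversary is {\sl oblivious}, so the loss vectors are fixed in advance and all probabilities refer to the forecaster's coins. We write $K=\conv\Sw$, $L_t=\ell_1+\dots+\ell_t$, $\wh L_t=\sum_{s\le t}V_s^\top\ell_s$ and
\[
\Lambda=\log(ed/m),
\]
so that $\log|\Sw|\le m\Lambda$. The letters $c$ and $C$ denote positive universal constants, and $\wt O$ hides logarithmic factors.

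\begin{figure}
\fbox{\begin{minipage}{5.9in}
{\bfseries Parameters}: action set $\Sw$, horizon $n$.\\
The adversary secretly fixes $\ell_1,\dots,\ell_n\in[0,1]^d$.\\
{\bfseries In each round $t=1,\dots,n$,}
\begin{enumerate}
\item the forecaster picks $V_t\in\Sw$, possibly at random;
\item it pays $V_t^\top\ell_t$ and learns the whole vector $\ell_t$.
\end{enumerate}
\end{minipage}}
\caption{Online combinatorial optimization.}
\label{fig:protocol}
\end{figure}

A forecaster is judged by its {\sl regret} and its {\sl number of switches},
\[
R_n=\wh L_n-\min_{v\in\Sw}v^\top L_n,\qquad C_n=\sum_{t=1}^{n-1}\II{V_{t+1}\ne V_t}.
\]
It {\sl has budget $B$} if $\EXP C_n\le B$ for every loss sequence. With no restriction on switching, the minimax regret for $d\ge2m$ and $n\ge\Lambda$ is of order $m\sqrt{n\Lambda}$. It is attained by the Component Hedge algorithm of Koolen, Warmuth and Kivinen~\cite{KWK10}; see also \cite{ABL14}.

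The case of experts, $m=1$, is well understood. Kalai and Vempala~\cite{KV05}, Geulen, V\"ocking and Winkler~\cite{GVW10}, and Devroye, Lugosi and Neu~\cite{DLN13} obtain optimal regret with $O(\sqrt{n\log d})$ switches. Altschuler and Talwar~\cite{AT18} give high-probability guarantees and the trade-off for all budgets.

For larger $m$ the known guarantees are much weaker. The random-walk forecaster of \cite{DLN13} has regret $\wt O(m\sqrt{dn})$ with $\wt O(m\sqrt n)$ switches. The Shrinking Dartboard algorithm of \cite{GVW10} has regret $O(m^{3/2}\sqrt{n\Lambda}+m^2\Lambda n/B)$ with budget $B$. One may also apply lazy online convex optimization~\cite{SK21} to $K$, where the method of Agarwal, Kale, Singh and Thakurta~\cite{AKST24} gives $\wt O(\sqrt{mdn}+d\sqrt m\,n/B)$. Every bound that we know contains a term of order at least $m^{3/2}n/B$, even for the standard examples, whereas the lower bounds for experts only suggest $mn/B$.

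We show that $mn/B$ is the right order, up to logarithms, in all the standard examples. Optimal regret is thus compatible with an essentially dimension-free number of switches. We also show that for arbitrary action sets the right order is exactly $m^{3/2}\Lambda n/B$, once $B\ge m\Lambda$. Table~\ref{tab} lists the resulting bounds.

\begin{table}[h]
\centering
\caption{Orders of magnitude obtained in this paper ($m,n\ge2$).}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Action set & Regret & Switches & \\ \hline
$m$-sets, spanning trees & $m\sqrt{n\Lambda}$ & $\sqrt{n\Lambda}$ & Theorem~\ref{th:main}\\
Paths & $m\log m\sqrt{n\log d}$ & $\log m\sqrt{n\log d}$ & Theorem~\ref{th:main}\\
Dynamic programs of size $M$ & $m\log m\sqrt{n\log M}$ & $\log m\sqrt{n\log M}$ & Theorem~\ref{th:main}\\
Permutations, $m$-dimensional subspaces & $m\sqrt{n\Lambda\log n}$ & $\sqrt{n\Lambda}\,\log^{3/2}n$ & Theorem~\ref{th:multi}\\
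Arbitrary (tight) & $m\sqrt{n\Lambda}$ & $\sqrt{mn\Lambda}$ & Theorem~\ref{th:minimax}\\ \hline
\end{tabular}
\end{table}

The methods cited above prescribe the {\sl distribution} of $V_t$ and then couple consecutive distributions. For linear losses, however, the expected regret depends only on the {\sl mean} of $V_t$, and a mean can be moved with far fewer switches. The closest precedent is the lazy implementation of the online Frank--Wolfe method by Hazan and Kale~\cite{HK12}, whose resampling step we use. That method follows a regularized leader only approximately, and its adversarial regret bound is of order $n^{3/4}$. We construct leaders that can be followed exactly.

\section{The algorithm}

For points $x,y$ of a compact convex set $K$, the {\sl Funk distance} is
\[
\Delta_K(x,y)=\inf\left\{s\ge0:\ y\in e^{-s}x+(1-e^{-s})K\right\}.
\]
The sets on the right are compact and grow with $s$, so $\Delta_K(x,y)\le s$ if and only if $y$ belongs to the set indexed by $s$. Three properties follow by substituting one convex combination into another.
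\begin{itemize}
\item[(a)] $\Delta_K(x,z)\le\Delta_K(x,y)+\Delta_K(y,z)$.
\item[(b)] Enlarging $K$ does not increase $\Delta_K$, and Minkowski sums satisfy
\[
\Delta_{K+K'}(x+x',y+y')\le\max\{\Delta_K(x,y),\Delta_{K'}(x',y')\}.
\]
\item[(c)] If $p,p'$ are probability vectors with $p'\ge e^{-s}p$, and $\Delta_K(x_i,y_i)\le s'$ for all $i$, then
\[
\textstyle\Delta_K\left(\sum_ip_ix_i,\sum_ip_i'y_i\right)\le s+s'.
\]
\end{itemize}

Let $\kappa>0$. We call a continuously differentiable function $F:\R^d\to\R$ a {\sl $\kappa$-stable potential} for $\Sw$ if $F(0)=0$, $\nabla F$ takes its values in $K=\conv\Sw$, and
\begin{equation}\label{eq:stable}
F(L)\le\min_{v\in\Sw}v^\top L+m\kappa,\qquad
\Delta_K\bigl(\nabla F(L),\nabla F(L+s\ell)\bigr)\le s
\end{equation}
for all $L\in\R^d$, $\ell\in[0,1]^d$ and $s\ge0$. Algorithm~\ref{alg} turns such a potential into a forecaster.

\begin{algorithm}
{\bfseries Parameters}: a stable potential $F$, a rate $\eps>0$, and $\gamma=1-e^{-2\eps}$.\\
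{\bfseries Initialization}: fix a distribution $q_1$ on $\Sw$ with mean $x_1=\nabla F(0)$ and draw $V_1\sim q_1$.\\
{\bfseries In each round $t=1,\dots,n$:}
\begin{enumerate}
\item Play $V_t$ and observe $\ell_t$.
\item Let $\wt q_t(v)=q_t(v)e^{\eps v^\top\ell_t/m}/Z_t$, where $Z_t$ normalizes, and let $\wt x_t$ be the mean of $\wt q_t$.
\item Let $x_{t+1}=\nabla F(\eps L_t)$ and $z_{t+1}=\wt x_t+(x_{t+1}-\wt x_t)/\gamma$.
\item By a deterministic rule, find a distribution $\nu_{t+1}$ on $\Sw$ with mean $z_{t+1}$. Set $q_{t+1}=(1-\gamma)\wt q_t+\gamma\nu_{t+1}$.
\item With probability $1-\gamma$ keep $V_{t+1}=V_t$. Otherwise draw $V_{t+1}\sim\nu_{t+1}$.
\end{enumerate}
\caption{Prediction by random overshooting.}
\label{alg}
\end{algorithm}

To see the idea, skip the reweighting in step~2 and consider paths through $m$ consecutive pairs of parallel edges. Run exponential weights with rate $\eps$ in each pair. If every pair switches lazily on its own, the path may change with probability of order $m\eps$ per round. Even the best coupling of the product distributions leaves $\sqrt m\,\eps$.

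Algorithm~\ref{alg} instead tosses one coin of bias $\gamma\approx2\eps$ for all pairs. When it moves, it aims $1/\gamma$ times farther than the mean has to travel, which makes the mean exactly right. The stability condition guarantees that this extrapolated target is still in $K$.

Step~2 gives concentration. The distribution $q_t$ is the law of $V_t$ after unlucky histories have been given exponentially larger weight. By steering its mean we control the moment generating function of the regret.

\section{Performance bounds}

A {\sl dynamic program of size $M$} for $\Sw$ is a sequence of sets $\Sw_1,\dots,\Sw_M=\Sw$, called gates. Each gate is a single unit vector $\{e_i\}$, or the union or the Minkowski sum of two earlier gates. Such a sequence computes $\min_vv^\top L$ with $M$ minima and additions. For paths, Bellman's recursion gives $M\le3d$. (Any acyclic graph can be made layered by inserting edges of zero loss.)

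\begin{theorem}\label{th:main}
Suppose that $\Sw$ has a $\kappa$-stable potential. For every $B>0$, Algorithm~\ref{alg} with $\eps=\min\{\sqrt{\kappa/n},B/(2n)\}$ has budget $B$ and satisfies
\[
\EXP R_n\le2m\sqrt{\kappa n}+\frac{2m\kappa n}{B}.
\]
For $\delta\in(0,1)$ and $\eps=\sqrt{(\kappa+\log(2/\delta))/n}$, with probability at least $1-\delta$,
\[
R_n\le2m\sqrt{n(\kappa+\log(2/\delta))}\qquad\text{and}\qquad C_n\le5\sqrt{n(\kappa+\log(2/\delta))}.
\]
A $\kappa$-stable potential whose gradient is computable in polynomial time exists with
\begin{enumerate}
\item $\kappa=(1+\log_2m)^2\log(2M^2)$, if $\Sw$ is given by a dynamic program of size $M$;
\item $\kappa=\Lambda$, for the $m$-element subsets of a set and for the spanning trees of any graph;
\item $\kappa=\log(dU^2)$, for the column bases of an $m\times d$ integer matrix of rank $m$ with entries in $[-U,U]$.
\end{enumerate}
\end{theorem}

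\noindent{\bf Remark.} The trade-off is optimal apart from $\kappa$. If two actions differ in at least $m$ coordinates, then every forecaster with budget $B\ge1$ has worst-case expected regret at least $cm(\sqrt n+n/B)$; see Lemma~\ref{lem:lower}.

\noindent{\bf Remark.} When linear functions can be minimized over $\Sw$ in polynomial time, a point of $K$ can be written in polynomial time as a mixture of $d+1$ actions~\cite{GLS88}. Then $q_t$ has at most $t(d+1)$ atoms, so the forecaster is efficient in all three cases. As is customary, we disregard rounding errors when discussing running times.

The familiar forecasters cannot match these bounds. The next statement, proved in the appendix, covers exponential weights, regularized leaders with any sampling rule, and perturbed leaders with any loss-independent perturbations. It holds however their randomness is correlated over time.

\begin{proposition}\label{prop}
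Let $\Sw$ be the set of paths through $m$ consecutive pairs of parallel edges, and let $\sqrt m\le a\le cn$. Suppose that the law of $V_t$ depends only on $t$ and $L_{t-1}$, and that $\EXP R_n\le ma$ for all loss sequences. Then for some loss sequence
\[
\EXP C_n\ge\frac{cn\sqrt m}{a\sqrt{\log n}}.
\]
\end{proposition}

We prove Theorem~\ref{th:main} by analyzing the algorithm for a general stable potential and then constructing the potentials.

\subsection{Regret and switching probability}

\begin{lemma}\label{lem:mgf}
If $F$ is $\kappa$-stable, then $z_{t+1}\in K$ in every round, and
\[
\EXP e^{\eps R_n/m}\le e^{\kappa+\eps^2n},\qquad \EXP C_n\le2\eps n,\qquad \EXP e^{C_n}\le e^{4\eps n}.
\]
\end{lemma}

\begin{IEEEproof}
Suppose that $q_t$ has mean $x_t$, as it does for $t=1$. Since $0\le v^\top\ell_t\le m$, we have $q_t\ge e^{-\eps}\wt q_t$, so $\Delta_K(\wt x_t,x_t)\le\eps$ by (c). By \eqref{eq:stable} and (a), $\Delta_K(\wt x_t,x_{t+1})\le2\eps$, which says precisely that $z_{t+1}\in K$. The mean of $q_{t+1}$ is then $(1-\gamma)\wt x_t+\gamma z_{t+1}=x_{t+1}$.

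The distributions $q_t,\wt q_t,\nu_t$ are not random. We claim that
\[
\EXP\left[e^{\eps\wh L_{t-1}/m}\,\II{V_t=v}\right]=Z_1\cdots Z_{t-1}\,q_t(v).
\]
This is clear for $t=1$. If it holds for $t$, then $\EXP[e^{\eps\wh L_t/m}\II{V_t=v}]=Z_1\cdots Z_t\,\wt q_t(v)$. Step~5 uses fresh randomness, so it replaces $\wt q_t$ by $(1-\gamma)\wt q_t+\gamma\nu_{t+1}$, proving the claim. Summing over $v$ and applying Hoeffding's lemma to each $Z_t$ gives
\begin{equation}\label{eq:mgf}
\log\EXP e^{\eps\wh L_n/m}=\sum_{t=1}^n\log Z_t\le\frac\eps m\sum_{t=1}^nx_t^\top\ell_t+\frac{\eps^2n}8.
\end{equation}
The points of $K$ are nonnegative, so \eqref{eq:stable} implies $\nabla F(\eps L_{t-1}+s\ell_t)\ge(1-s)x_t$ in every coordinate. Hence
\[
F(\eps L_t)-F(\eps L_{t-1})=\int_0^\eps\ell_t^\top\nabla F(\eps L_{t-1}+s\ell_t)\,ds\ge\eps x_t^\top\ell_t-\frac{\eps^2m}2.
\]
The left-hand sides add up to $F(\eps L_n)\le\eps\min_vv^\top L_n+m\kappa$. Together with \eqref{eq:mgf}, this proves the first bound. Finally, $C_n$ is at most a binomial variable with parameters $n$ and $\gamma\le2\eps$, and $(1+(e-1)\gamma)^n\le e^{4\eps n}$.
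\end{IEEEproof}

By Jensen's inequality, $\EXP R_n\le m\kappa/\eps+\eps mn$. By Markov's inequality, with probability at least $1-\delta$,
\[
R_n\le\frac{m(\kappa+\log(2/\delta))}{\eps}+\eps mn,\qquad C_n\le4\eps n+\min\{n,\log(2/\delta)\}.
\]
Substituting the two values of $\eps$ gives the inequalities of Theorem~\ref{th:main}.

\subsection{Shortest paths and dynamic programs}

Under exponential weights on paths, the logarithm of the probability of an edge can change by order $\eps m$ in one round, which is $m$ times too fast. We choose the midpoint of the path first and then recurse on the two halves, using a temperature proportional to the length of the piece. Each edge is then selected through only $O(\log m)$ choices, each of which is stable.

Nested soft minima are dual to the dilated entropies of \cite{HGPS10}, used for acyclic graphs in \cite{FMJRF25}; online learning of dynamic programs is studied in \cite{RW17}. The halving argument below is the circuit depth reduction of Valiant, Skyum, Berkowitz and Rackoff~\cite{VSBR83}.

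\begin{lemma}\label{lem:dp}
A dynamic program of size $M$ yields a $\kappa$-stable potential with $\kappa=h^2\log(2M^2)$, where $h=1+\lfloor\log_2m\rfloor$.
\end{lemma}

\begin{IEEEproof}
Discard the gates on which the last gate does not depend. A translate of each remaining $\Sw_a$ lies in $\Sw$, so all vectors of $\Sw_a$ have the same weight (sum of coordinates) $k_a$.

A {\sl derivation} of $a$ is a tree grown from $a$ by following one input at each union and both inputs at each sum. Thus $\Sw_a$ is the set of sums of leaves of derivations. If gate $b$ occurs in some derivation of $a$, let $\Sw_{a/b}$ be the set of vectors obtained by cutting such a derivation at one occurrence of $b$ and summing the remaining leaves. These vectors have weight $k_a-k_b$. Gluing trees shows that
\[
\Sw_{a/b}+\Sw_b\subseteq\Sw_a,\qquad \Sw_{a/g}+\Sw_{g/b}\subseteq\Sw_{a/b}.
\]
Call the sets $\Sw_a$ and $\Sw_{a/b}$ {\sl pieces}. We claim that a piece $P$ of weight $k\ge2$ is a union of at most $2M^2$ {\sl options}, each a Minkowski sum of at most five pieces of weight at most $k/2$.

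Let $P=\Sw_a$. In a derivation, descend from the root through gates of weight greater than $k/2$ for as long as possible. The descent ends at a sum gate $g$ whose inputs $g',g''$ have weight at most $k/2$. The derived vector lies in $\Sw_{a/g}+\Sw_{g'}+\Sw_{g''}\subseteq P$, and $k_a-k_g<k/2$. This gives at most $M$ options.

Let $P=\Sw_{a/b}$. On the path from the root to the cut, let $g$ be the last gate with $k_g-k_b>k/2$. It is a sum gate, with an input $g'$ on the path and another input $g''$. The derived vector lies in $\Sw_{a/g}+\Sw_{g'/b}+\Sw_{g''}\subseteq P$. The first two pieces have weight at most $k/2$. The third has weight at most $k$, and if its weight exceeds $k/2$ we split it as in the previous paragraph. This gives at most $2M\cdot M$ options and proves the claim.

We drop summands of weight zero, which equal $\{0\}$. The options of a piece of weight one are its elements $e_i$, of which there are at most $M$.

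For a piece $P$ of weight $k\ge1$ with set of options $O_P$, define recursively
\[
F_P(L)=-hk\log\left(\frac1{|O_P|}\sum_{o\in O_P}e^{-F_o(L)/(hk)}\right).
\]
Here $F_o=\sum_QF_Q$, with $Q$ ranging over the summands of $o$, if $k\ge2$, and $F_{e_i}(L)=e_i^\top L$ if $k=1$. Then
\[
\nabla F_P=\sum_op_o\nabla F_o,\qquad p_o(L)\propto e^{-F_o(L)/(hk)}.
\]
By induction, $F_P(0)=0$, and $\nabla F_o$ and $\nabla F_P$ lie in $\conv P$. With $h_P=1+\lfloor\log_2k\rfloor$, we show by another induction that
\[
F_P(L)\le\min_{v\in P}v^\top L+h_Phk\log(2M^2),\qquad
\Delta_{\conv P}\bigl(\nabla F_P(L),\nabla F_P(L+s\ell)\bigr)\le\frac{sh_P}h.
\]
The summands $Q$ of an option satisfy $h_Q\le h_P-1$, and their weights add up to $k$. The first inequality therefore follows from $F_P\le\min_oF_o+hk\log|O_P|$.

For the second, $\nabla F_o\in\conv P$ gives $0\le F_o(L+s\ell)-F_o(L)\le sk$, and so $p_o(L+s\ell)\ge e^{-s/h}p_o(L)$. By (b) and the induction hypothesis, each $\nabla F_o$ moves by Funk distance at most $s(h_P-1)/h$; for $k=1$ it is constant. Property (c) completes the induction.

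The required potential is $F_\Sw$. There are at most $2M^2$ pieces, so its gradient can be evaluated in polynomial time.
\end{IEEEproof}

\subsection{Spanning trees and other matroids}

A polynomial with real coefficients is {\sl real stable} if it does not vanish when all variables have positive imaginary part. We use two facts from Borcea, Br\"and\'en and Liggett~\cite{BBL09}. Suppose that a random vector $V\in\{0,1\}^d$ has a real stable generating polynomial. Then $\Cov(V_i,V_j)\le0$ for $i\ne j$. Also, for every set $A$, the generating polynomial of $N_A=\sum_{i\in A}V_i$ has only real roots.

\begin{lemma}\label{lem:matroid}
Let $\Sw$ be the set of bases of a matroid. Suppose that $G(z)=\sum_{v\in\Sw}w_v\prod_iz_i^{v_i}$ is real stable for some weights $w_v\ge1$. Then
\[
F(L)=-\log\frac{\sum_vw_ve^{-v^\top L}}{G(\one)}
\]
is $\kappa$-stable whenever $m\kappa\ge\log G(\one)$.
\end{lemma}

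\begin{IEEEproof}
Only the second condition in \eqref{eq:stable} needs proof. The vector $x(s)=\nabla F(L+s\ell)$ is the mean of a random basis $V$ with law proportional to $w_ve^{-v^\top(L+s\ell)}$. Its generating polynomial is real stable, since it arises from $G$ by positive rescaling of the variables.

Let $r$ be the rank function, fix a set $A$, and put $f_A(s)=r(A)-\EXP N_A$. Real-rootedness and $N_A\le r(A)$ imply that $N_A$ is distributed as a sum of $r(A)$ independent Bernoulli variables, with means $\pi_j\in[0,1]$, say. Hence
\[
\Var N_A=\sum_j\pi_j(1-\pi_j)\le\sum_j(1-\pi_j)=f_A(s).
\]
Negative correlation gives $\Cov(N_A,V_i)\le0$ for $i\notin A$. Since $N_A=m-N_{A^c}$, it also gives $\Cov(N_A,V_i)\ge0$ for $i\in A$. Therefore
\[
f_A'(s)=\Cov(N_A,\ell^\top V)\ge\Cov(N_A,N_{A^c})=-\Var N_A\ge-f_A(s),
\]
and $f_A(s)\ge e^{-s}f_A(0)$. For $s>0$, the point $z=(x(s)-e^{-s}x(0))/(1-e^{-s})$ thus satisfies $\sum_{i\in A}z_i\le r(A)$ for all $A$, and $\sum_iz_i=m$. By Edmonds' theorem~\cite{Edm71}, these constraints describe $K$.
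\end{IEEEproof}

The elementary symmetric polynomials are real stable. So is $\det(A\,\mathrm{diag}(z)A^\top)$ for every real $m\times d$ matrix $A$ of rank $m$~\cite{BBL09}, and its coefficients are the squared $m\times m$ minors of $A$. For $m$-sets, and for the reduced incidence matrix of a connected graph, all weights equal one, so $\log G(\one)\le m\Lambda$. For an integer matrix, the weights are at least one and $G(\one)=\det(AA^\top)\le(dU^2)^m$. These polynomials and their derivatives can be evaluated in polynomial time. This completes the proof of Theorem~\ref{th:main}.

\section{Online linear optimization}

We do not know a stable potential with small $\kappa$ for permutations. We treat them by a second method, a reduction that applies to any online linear optimization problem.

In this section $\Sw$ is any compact subset of a Euclidean space, and the loss vectors lie in a compact convex set $Y$ containing $0$. The {\sl gap} of $u\in K$ under $y\in Y$ is
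\[
g_u(y)=u^\top y-\min_{v\in\Sw}v^\top y.
\]
It is nonnegative and convex in $y$, and we assume that it never exceeds $m$.

Consider an auxiliary learner that may play any vector and switch freely. At step $i$ it outputs $w_i$ and then receives a pair $y_i,y_i'\in Y$. We say that the problem satisfies the {\sl gap condition} with constant $\kappa\ge1$ if, for every $\eta\in(0,1]$, some deterministic auxiliary learner guarantees
\begin{equation}\label{eq:gap}
\sum_i(w_i-u)^\top(y_i-y_i')\le\frac{m\kappa}\eta+\eta\sum_i\bigl(g_u(y_i)+g_u(y_i')\bigr)
\end{equation}
for all finite sequences and all $u\in\Sw$. This is a regret bound of small-loss type, and it makes no reference to switching.

\begin{theorem}\label{th:multi}
Assume the gap condition and let $H=2\log_2(4n)$. For every $B\ge1$ there is a forecaster with budget $B$ and
\[
\EXP R_n\le13m\sqrt{\kappa Hn}+\frac{12m\kappa H^2n}{B}.
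\]
The gap condition holds with $\kappa=4\log m$ for permutations of $m\ge2$ items. It holds with $\kappa=2\Lambda$ for online principal component analysis~\cite{WK08}, where the actions are the orthogonal projections $U$ of rank $m<d$ in $\R^d$ and the loss is $\tr(U\ell)$ with $0\preceq\ell\preceq I$.
\end{theorem}

\subsection{A forecaster with many time scales}

Fix an integer $J\ge0$. For $j=0,\dots,J$, partition time into consecutive {\sl blocks of level $j$}, of length $2^j$. Write $j(b)$ for the level of block $b$, and let
\[
\alpha_j=\frac{2^j}{2^{J+1}-1},\qquad\beta_j=\sum_{i=j}^J\alpha_i,\qquad\eta_j=\frac{\alpha_j}3.
\]
Level $j$ has its own auxiliary learner, with parameter $\eta_j$, which takes one step per block.

At the start of a block $b$ of level $j$, this learner outputs $w_b$. We then choose a point $x_b\in K$ and a forecast $\mu_b\in Y$ that form a saddle point of
\begin{equation}\label{eq:saddle}
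\min_{x\in K}\max_{\mu\in Y}\ \mu^\top\Bigl(\alpha_jx+\sum_{a\supsetneq b}\alpha_{j(a)}x_a-\beta_jw_b\Bigr).
\end{equation}
Blocks that start together are processed from the longest to the shortest. When $b$ ends, its learner receives the pair $(\bar\mu_b,\mu_b)$. Here $\bar\mu_b=\ell_t$ if $b=\{t\}$, and otherwise $\bar\mu_b$ is the average of the forecasts for the two halves of $b$.

All of this is deterministic. The forecaster draws one level $j$ with probability $\alpha_j$ before the game. In every block $b$ of that level it holds a random action with mean $x_b$.

The rule \eqref{eq:saddle} is a form of defensive forecasting~\cite{VTS05}. The telescoping below is modeled on dyadic martingale decompositions as in \cite{PU05}. Mixtures of learners with different block lengths also appear in work on swap regret~\cite{DDFG24,PR24} and on dynamic regret with switching costs~\cite{MI26}.

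\begin{lemma}\label{lem:multi}
This forecaster satisfies
\[
\EXP C_n\le(J+1)2^{-J}n,\qquad \EXP R_n\le6(J+1)2^Jm\kappa+2^{-J}mn.
\]
\end{lemma}

\begin{IEEEproof}
Level $j$ switches at most $2^{-j}n$ times, and $\alpha_j\le2^{j-J}$. This gives the first bound.

For the second, append zero losses until the horizon is a multiple of $2^J$, and fix $u\in\Sw$. Put
\[
r_b=|b|(\bar\mu_b-\mu_b),\qquad p_b=\sum_{a\supseteq b}\alpha_{j(a)}x_a,\qquad G_j=2^j\sum_{b:\,j(b)=j}g_u(\mu_b),
\]
and $G_{-1}=\sum_tg_u(\ell_t)\le mn$. At the saddle point, $x_b$ minimizes $x^\top\mu_b$ over $K$, and $\mu_b$ does at least as well for the maximizer as $\bar\mu_b\in Y$. That is,
\begin{equation}\label{eq:two}
(x_b-u)^\top\mu_b=-g_u(\mu_b),\qquad(p_b-\beta_{j(b)}w_b)^\top r_b\le0.
\end{equation}
Induction on the level shows that every block $a$ satisfies $\sum_{t\in a}\ell_t=|a|\mu_a+\sum_{b\subseteq a}r_b$. Using this and \eqref{eq:two}, we bound the expected regret against $u$:
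\begin{align*}
\sum_a\alpha_{j(a)}(x_a-u)^\top\sum_{t\in a}\ell_t
&=-\sum_{j=0}^J\alpha_jG_j+\sum_b(p_b-\beta_{j(b)}u)^\top r_b\\
&\le-\sum_{j=0}^J\alpha_jG_j+\sum_{j=0}^J\beta_j\sum_{b:\,j(b)=j}(w_b-u)^\top r_b.
\end{align*}
By \eqref{eq:gap} and the convexity of $g_u$, the inner sum is at most
\[
\frac{2^jm\kappa}{\eta_j}+\eta_j(G_{j-1}+G_j).
\]
This quantity is nonnegative and $\beta_j\le1$. The total coefficient of $G_j$, for $j\ge0$, is therefore at most $-\alpha_j+\eta_j+2\eta_j=0$. What remains is $\sum_j2^jm\kappa/\eta_j+\eta_0G_{-1}$. We conclude from $2^j/\eta_j\le6\cdot2^J$ and $\eta_0\le2^{-J}$.
\end{IEEEproof}

The regret bound of Theorem~\ref{th:multi} is trivial if $n<\kappa H$. Otherwise, take the least $J\ge0$ with
\[
2^J\ge\max\bigl\{Hn/B,\ \sqrt{n/(\kappa H)}\bigr\}.
\]
Then $2^J$ is at most twice this maximum, and $J+1\le\log_2(4Hn)\le H$. Lemma~\ref{lem:multi} gives the stated budget and regret.

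\subsection{Permutations and subspaces}

We verify the gap condition for symmetric matrices with the trace inner product $\langle\cdot,\cdot\rangle$; vectors are the diagonal case. Let $D(U\|W)=\tr(U\log U-U\log W-U+W)$. The auxiliary learner is the second-order multiplicative update of \cite{CMS07}, in the matrix form of \cite{SL14}.

\begin{lemma}\label{lem:reduced}
Suppose that $K$ consists of positive semidefinite matrices and contains a positive definite $W_1$ with $D(U\|W_1)\le D_0$ for all $U\in\Sw$. Suppose that every $y\in Y$ has a {\sl reduced cost} $0\preceq y^\circ\preceq\rho I$ with $\langle U,y^\circ\rangle=g_U(y)$ for all $U\in K$. Then \eqref{eq:gap} can be achieved whenever $m\kappa\ge2\rho D_0$.
\end{lemma}

\begin{IEEEproof}
Let $\theta=\eta/(2\rho)$ and $X_i=\theta(y_i^\circ-y_i'^\circ)$, so that $X_i$ has operator norm at most $1/2$. Put $\wt W_i=\exp(\log W_i-X_i-X_i^2)$, and let $W_{i+1}$ minimize $D(\cdot\|\wt W_i)$ over $K$. The minimizer is positive definite because $K$ contains $W_1$.

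The Golden--Thompson inequality and the bound $e^{-x-x^2}\le1-x$ for $|x|\le1/2$ give $\tr\wt W_i\le\tr W_i-\langle W_i,X_i\rangle$. By the Pythagorean inequality for Bregman projections,
\[
D(U\|W_{i+1})-D(U\|W_i)\le D(U\|\wt W_i)-D(U\|W_i)\le\langle U-W_i,X_i\rangle+\langle U,X_i^2\rangle.
\]
Since $U,W_i\in K$, we have $\langle U-W_i,X_i\rangle=\theta\langle U-W_i,y_i-y_i'\rangle$. Moreover,
\[
X_i^2\preceq2\theta^2\bigl((y_i^\circ)^2+(y_i'^\circ)^2\bigr)\preceq\theta\eta\,(y_i^\circ+y_i'^\circ).
\]
Sum over $i$ and divide by $\theta$.
\end{IEEEproof}

For permutations, let $y\in[0,1]^{m\times m}$, and relabel the columns so that the identity is an optimal assignment. Linear programming duality gives numbers $a_i,b_j$ such that $y^\circ_{ij}=y_{ij}-a_i-b_j$ is nonnegative and vanishes for $i=j$. This is a reduced cost, and
\[
y^\circ_{ij}+y^\circ_{ji}=y_{ij}+y_{ji}-y_{ii}-y_{jj}\le2.
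\]
Thus $\rho=2$, and the uniform doubly stochastic matrix gives $D_0=m\log m$.

For subspaces, represent the action $U$ by $U\oplus(I-U)$ and the loss $y$ by $y\oplus0$. If $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of $y$, set $y^\circ=(y-\lambda_mI)_+\oplus(\lambda_mI-y)_+$. Its inner product with $U\oplus(I-U)$ is $\tr(Uy)-\sum_{i\le m}\lambda_i$, which is the gap, so $\rho=1$. Starting from $U=(m/d)I$ gives
\[
D_0=m\log\frac dm+(d-m)\log\frac d{d-m}\le m\Lambda.
\]
This proves Theorem~\ref{th:multi}. In both examples, each block requires solving two convex programs of polynomial size.

\section{Arbitrary action sets}

Some structure is necessary for the preceding results. Let $\mathcal R(n,d,m,B)$ be the minimax expected regret of forecasters with budget $B$, maximized over all sets $\Sw\subset\{0,1\}^d$ of actions of weight $m$.

\begin{theorem}\label{th:minimax}
For all integers $m\ge1$, $d\ge2m$ and $1\le B\le n$, up to universal constant factors,
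\[
\mathcal R(n,d,m,B)\asymp\min\left\{mn,\ \ mn\sqrt{\frac\Lambda B},\ \ m\sqrt{n\Lambda}+\frac{m^{3/2}\Lambda n}B\right\}.
\]
\end{theorem}

In particular, for large $n$, a budget of order $\sqrt{mn\Lambda}$ is necessary and sufficient for regret $O(m\sqrt{n\Lambda})$. When $d=O(m)$, the upper bound follows up to logarithms from \cite{AKST24}.

The forecaster used below is not efficient in general, and we do not know whether an optimization oracle suffices to attain this rate in polynomial time. We also leave open whether the factor $\sqrt m$ can be removed for all matroids, or for the perfect matchings of every graph.

\subsection{The upper bound}

We add the regularizers of exponential weights and of Component Hedge. For a distribution $p$ on $\Sw$ with mean $x(p)$, let
\[
\Psi(p)=\sum_vp(v)\log p(v)+\sum_ix_i(p)\log x_i(p)\in[-2m\Lambda,0].
\]
Let $p_t$ minimize $\eta\,x(p)^\top L_{t-1}+\Psi(p)$. The forecaster plays $V_t\sim p_t$ and couples consecutive actions maximally, in the spirit of \cite{KV05,GVW10}. It then switches with probability $\tau_t=\frac12\|p_t-p_{t+1}\|_1$.

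\begin{lemma}\label{lem:hybrid}
This forecaster satisfies $\EXP R_n\le2m\Lambda/\eta+\eta mn/4$ and $\EXP C_n\le\eta n\sqrt m/8$.
\end{lemma}

\begin{IEEEproof}
Ignore the coordinates that no action uses. Then $p_t$ and $x(p_t)$ are strictly positive. Let $s_t=\ell_t^\top(x(p_t)-x(p_{t+1}))$ and $\mathcal J(a,b)=\sum_i(a_i-b_i)\log(a_i/b_i)$. Subtract the optimality conditions for $p_t$ and $p_{t+1}$, and take the inner product with $p_t-p_{t+1}$. This gives
\[
\eta s_t=\mathcal J(p_t,p_{t+1})+\mathcal J\bigl(x(p_t),x(p_{t+1})\bigr)\ge4\tau_t^2+\frac{4s_t^2}m.
\]
Here we applied Pinsker's inequality to both terms and used $|s_t|\le\frac12\|x(p_t)-x(p_{t+1})\|_1$. It follows that $s_t\le\eta m/4$, and that $4\tau_t^2\le\max_s(\eta s-4s^2/m)=\eta^2m/16$. The be-the-leader inequality \cite[Lemma~3.1]{CBL06} gives $\EXP R_n\le2m\Lambda/\eta+\sum_ts_t$.
\end{IEEEproof}

The choice $\eta=\min\{\sqrt{8\Lambda/n},\,8B/(n\sqrt m)\}$ gives the third term in Theorem~\ref{th:minimax}. For the second, group the rounds into at most $B$ blocks of length at most $\lceil n/B\rceil$ and treat each block as one round. The regret is then at most $\lceil n/B\rceil m\sqrt{2B\Lambda}$. The first term is trivial.

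\subsection{The lower bound}

We hide many independent two-action problems in one action set. Within each problem we repeat random losses over blocks, as in \cite{GVW10,AT18}.

\begin{lemma}\label{lem:lower}
Let $N\le n$, $y_1,\dots,y_N\in[-1,1]^d$ and $g>0$. Suppose that $|y_i^\top v|\le3g$ for all $i$ and all $v\in\Sw$. Suppose also that for every $\sigma\in\{\pm1\}^N$ some $v\in\Sw$ satisfies $\sigma_iy_i^\top v\ge g$ for all $i$. Then every forecaster with budget $B$ has, on some loss sequence,
\[
\EXP R_n\ge cg\left(\sqrt{Nn}+n\min\{1,N/B\}\right).
\]
\end{lemma}

\begin{IEEEproof}
Take positive integers $J,T$ with $NJT\le n$, and independent uniform signs $\sigma_{ij}$ for $i\le N$, $j\le J$. For each pair $(i,j)$, present the loss $(\one-\sigma_{ij}y_i)/2$ during a block of $T$ rounds. The remaining losses are zero. All actions have the same weight, so $2R_n$ is the regret for the gains $\sigma_{ij}y_i^\top v$.

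The best action has expected gain at least $Tg\sum_i\EXP|\sum_j\sigma_{ij}|\ge TgN\sqrt J/2$. The forecaster's first action in block $(i,j)$ is independent of $\sigma_{ij}$, so holding it has expected gain zero. Switching inside a block adds at most $6gT$ to the gain of that block. Hence
\[
2\EXP R_n\ge Tg\left(\frac{N\sqrt J}2-6B\,\II{T>1}\right).
\]
With $T=1$ and $J=\lfloor n/N\rfloor$ we get $\EXP R_n\ge g\sqrt{Nn}/6$.

Now let $J=\lceil(24B/N)^2\rceil$, so that $J^{-1/2}\ge\min\{1,N/B\}/25$. If $NJ\le n$, then $T=\lfloor n/(NJ)\rfloor$ gives $\EXP R_n\ge gn/(16\sqrt J)$. If $NJ>n$, then $\sqrt{Nn}\ge n/\sqrt J$, and the first bound suffices.
\end{IEEEproof}

If $\|u-u'\|_1\ge m$ for two actions $u,u'$, we may take $N=1$, $y_1=u-u'$ and $g=m/2$. This justifies the first remark after Theorem~\ref{th:main}. For the worst case we use Kashin's embedding~\cite{Kas77}, followed by rounding.

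\begin{lemma}\label{lem:embed}
There is a universal $c_0>0$ with the following property. If $1\le k\le\max\{1,c_0m\}$, there are $A\in\{\pm1\}^{k\times m}$ and $g\ge m/(16\sqrt k)$ such that for every $\sigma\in\{\pm1\}^k$ some $\xi(\sigma)\in\{\pm1\}^m$ satisfies $g\le\sigma_i(A\xi(\sigma))_i\le3g$ for all $i$.
\end{lemma}

\begin{IEEEproof}
For $k=1$ take a row of ones and $g=m$. Otherwise let $A$ have independent uniform signs. For a unit vector $a$, the quantity $\|A^\top a\|_1/m$ is an average of $m$ independent subgaussian variables with mean in $[1/2,1]$. It therefore lies in $[1/4,2]$ with probability at least $1-2e^{-cm}$.

If $c_0$ is small, some $A$ has this property at all points of a $1/32$-net of the sphere of size at most $65^k$. Approximating by net points shows that $\|A^\top a\|_1/m$ is at most $4$ on the whole sphere, and then that it is at least $1/4-4/32=1/8$. Comparing support functions, $A[-1,1]^m$ contains the Euclidean ball of radius $m/8$.

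Put $g=m/(16\sqrt k)$. The polytope $\{x\in[-1,1]^m:Ax=2g\sigma\}$ is nonempty, and each of its vertices has at most $k$ coordinates different from $\pm1$. We round these with Spencer's theorem~\cite{Spe85}, in its linear discrepancy form~\cite{LSV86}: if $A'\in[-1,1]^{k\times k'}$ with $k'\le k$ and $x\in[-1,1]^{k'}$, then some sign vector $\xi$ satisfies $\|A'(x-\xi)\|_\infty\le C\sqrt k$. This error is at most $g$ when $c_0$ is small enough.
\end{IEEEproof}

To finish the proof of Theorem~\ref{th:minimax}, let
\[
r=\min\{\lfloor\log_2(d/m)\rfloor,B\},\qquad k=\min\bigl\{\lfloor B/r\rfloor,\max\{1,\lfloor c_0m\rfloor\}\bigr\}.
\]
Index $m2^r\le d$ of the coordinates by pairs $(j,\tau)$ with $j\le m$ and $\tau\in\{\pm1\}^r$. For every choice of $\sigma^1,\dots,\sigma^r\in\{\pm1\}^k$, put into $\Sw$ the action that has ones at the coordinates
\[
\bigl(j,(\xi_j(\sigma^1),\dots,\xi_j(\sigma^r))\bigr),\qquad j=1,\dots,m.
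\]
For $i\le k$ and $l\le r$, let $y_{i,l}$ have entries $A_{ij}\tau_l$, and zeros at the unused coordinates. Its inner product with the action above is $(A\xi(\sigma^l))_i$. Thus Lemma~\ref{lem:lower} applies with $N=kr\le B\le n$, and
\[
\mathcal R(n,d,m,B)\ge cm\left(\sqrt{rn}+\frac{r\sqrt k\,n}B\right).
\]
If $r=B$, this is at least $cmn$. Otherwise $r\asymp\Lambda$ and $k\asymp\min\{B/\Lambda,m\}$. The bound is then of order $m\sqrt{n\Lambda}+\min\{mn\sqrt{\Lambda/B},\,m^{3/2}\Lambda n/B\}$, as required.

\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
The argument is of the fingerprinting type used in differential privacy~\cite{BUV14}. Identify the actions with $\{\pm1\}^m$. For $y\in[-1,1]^m$, give the two edges of pair $i$ the losses $(1\mp y_i)/2$, so that action $v$ loses $(m-v^\top y)/2$. The law of $V_t$ is then a function of $t$ and $y_1+\dots+y_{t-1}$.

Let $G\in[-1,1]^m$ have independent coordinates with density $f(x)=\cos^2(\pi x/2)$. Let $\zeta$ be independent of $G$ and uniform on $\{\pm1/2\}^m$. For an integer $k\ge1$, put $\theta=kG+\zeta$ and $\psi=\EXP[\zeta\mid\theta]$. If $f_\pm$ denotes the density of $kG_i\pm1/2$, then
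\begin{align*}
\EXP\psi_i^2&=\frac18\int\frac{(f_+-f_-)^2}{f_++f_-}\le\frac14\int\bigl(\sqrt{f_+}-\sqrt{f_-}\bigr)^2\le\frac1{4k^2}\int\bigl((\sqrt f)'\bigr)^2\le\frac1{k^2},\\
\EXP[\psi_i\sgn\theta_i]&=\EXP[\zeta_i\sgn\theta_i]=\tfrac12\,\PROB\left[|kG_i|<\tfrac12\right]\ge\frac1{4k}.
\end{align*}
For $t\ge k+2$, let $V$ be the forecaster's action at time $t$ when the cumulative vector is $\theta$. Let $\beta_t(k)$ be the expected fraction of coordinates with $V_i\ne\sgn\theta_i$. Given $\theta$, the action $V$ is independent of $\zeta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
\beta_t(k)\le\frac1{256}\quad\Longrightarrow\quad\EXP V^\top\zeta=\EXP V^\top\psi\ge\frac m{4k}-\frac{2m\sqrt{\beta_t(k)}}k\ge\frac m{8k}.
\end{equation}

We next show that small regret makes $\beta_t(k)$ small. Let $\tau=2^{-12}$ and $N=\lceil a/\tau^2\rceil$. If the constant in the hypothesis is small enough, then $2N\le n/16$. For $1\le t_0\le n-2N$, consider the sequence that equals $\zeta$ at time $t_0$, equals $G$ in the next $2N$ rounds, and vanishes elsewhere. The regret bound gives
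\[
\sum_{k=0}^{2N-1}\sum_{i=1}^m2\,\EXP\bigl[|G_i|\,\II{(V_{t_0+k+1})_i\ne\sgn G_i}\bigr]\le2ma+m\le3ma.
\]
We have $\PROB[|G_i|<\tau]\le2\tau$. If $k\ge N$ and $|G_i|\ge\tau$, then $\theta_i$ and $G_i$ have the same sign. Therefore
\[
\frac1N\sum_{k=N}^{2N-1}\beta_{t_0+k+1}(k)\le2\tau+\frac{3a}{2N\tau}\le4\tau=\frac1{1024}.
\]
Average over $t_0$ and apply Markov's inequality. We obtain one $k\in[N,2N)$ for which $\beta_t(k)\le1/256$ at no fewer than $\frac34(n-2N)\ge n/2$ times $t\in[k+2,n]$. Call these times good.

The hard sequence starts with $k$ copies of $G$. Afterwards it keeps $y_1+\dots+y_t=kG+\zeta_t$, where the $\zeta_t$ are independent copies of $\zeta$. Fix a good time $t$, let $\theta$ and $\psi$ refer to $\zeta_{t-1}$, and put $X=(V_t-V_{t-1})^\top\zeta_{t-1}$. Since $V_{t-1}$ is independent of $\zeta_{t-1}$, \eqref{eq:corr} gives $\EXP X\ge m/(8k)$. On the other hand,
\[
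|X|\le|V_{t-1}^\top\zeta_{t-1}|+|V_t^\top(\zeta_{t-1}-\psi)|+\|\psi\|_1.
\]
Hoeffding's inequality applies to the first term given $V_{t-1}$, and to the second given $(\theta,V_t)$. It applies directly to the third, whose mean is at most $m/k\le\sqrt m$. Thus $|X|\le C\sqrt{m\log n}$ except with probability $n^{-2}$. Also $|X|\le m$ always, and $X=0$ unless there is a switch. Hence
\[
\frac m{8k}\le C\sqrt{m\log n}\ \PROB[V_t\ne V_{t-1}]+\frac m{n^2}.
\]
Since $k\le n/16$ and $k\le Ca$, the switching probability is at least $c\sqrt m/(a\sqrt{\log n})$. Summing over the good times gives the claimed bound on average over the random sequence, and hence for one of its realizations.
\end{IEEEproof}

\end{document}
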